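\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\NN}{\mathbf N}
\newcommand{\DD}{\mathbf D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\MM}{\mathbb M}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\RMS}{RMS}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\meas}{meas}

\title{Output Regulation for Non-Collocated 1-D Parabolic Systems with a Zero-Order Hold: A Sharp Cubic Law for the Number of Updates}
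\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output regulation of a boundary-controlled 1-D reaction-diffusion equation whose actuator produces only piecewise constant inputs. The plant and the exosystem may be unstable. We assume that the output weight vanishes near the actuator, the slow modes are observable, the plant has no zero at the origin or at an exosystem eigenvalue, and the steady-state input is not constant. Let $a$ be the growth rate of that input and $\ell$ the diffusion distance from the actuator to the sensor. For every $\gamma>\gamma_*=(a+\delta)^2/(3\pi\ell^2)$, we construct a finite-dimensional error-feedback regulator that makes about $\gamma T^3$ updates up to time $T$ and gives a tracking error $O(e^{-\delta t})$, even under small unknown time-varying measurement delays. If the weight behaves like a power at the edge of its support, the constant $\gamma_*$ is optimal among all inputs whose size and number of updates grow at most exponentially. Finite-dimensional plants, in contrast, need exponentially many updates. For the same weights, bounded exosignals and plants without imaginary zeros, we also find the exact asymptotics of the least root-mean-square error as the mean update rate grows. For a sinusoid, the best aperiodic updating is asymptotically better than periodic updating by exactly the factor $\sqrt2$.
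\end{abstract}

\noindent\textit{Key words:} output regulation; parabolic systems; zero-order hold; event-triggered control; unstable exosystem; fundamental limitations.

\section{Introduction}

A regulator must keep producing the input that holds the tracking error at zero. By the internal model principle \cite{FW}, it does so by running a copy of the exosystem. A digital controller, however, usually acts through a zero-order hold, which generates only constants. It is classical that a periodically updated hold leaves a ripple between the updates, unless a continuous-time internal model is present in the hold or the plant \cite{FE,Yam}. Exact sampled-data regulation therefore relies on generalized holds \cite{WMK}, while event-triggered designs with piecewise constant inputs, such as \cite{LH}, aim at practical regulation.

For parabolic equations, stabilization through a zero-order hold is well developed, with both time-triggered and event-triggered updates \cite{KK,EKK,BBELL,WF}. Less is known about regulation. Sampled-data regulators for infinite-dimensional plants achieve exact tracking of constant signals \cite{WS} and, for stable plants, approximate tracking of sinusoids \cite{KLR}. Tracking controllability of the heat equation has been studied for inputs that may vary continuously \cite{LMR,BZ}.

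Our starting point is the work of Li, Fridman and Weiss \cite{LFW}. They designed a finite-dimensional error-feedback regulator for a reaction-diffusion equation with a possibly unstable exosystem. Their regulator accepts sampled and delayed measurements, but its output must vary continuously. This leaves open whether exact regulation is possible when the actuator is also digital, and how many updates it takes.

\textbf{We determine this number, including its leading constant, when the sensor is separated from the actuator.} Let $\ell>0$ be the diffusion distance between them, $a\geqslant0$ the growth rate of the (non-constant) steady-state input, and $\delta$ the required decay rate of the error. Under transmission zero and observability conditions, we prove the following.
\begin{enumerate}
\item For every $\gamma>\gamma_*:=(a+\delta)^2/(3\pi\ell^2)$, a finite-dimensional error-feedback regulator achieves the rate $\delta$ with $\gamma T^3+O(T^2)$ updates up to time $T$. It tolerates small unknown time-varying measurement delays (Theorem \ref{thm:upper}).
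\item If the output weight has a power-law edge, as indicator functions do, at least $(\gamma_*-o(1))T^3$ updates are necessary. If such a weight reaches the actuator, or if the plant is finite-dimensional, exponentially many updates are necessary (Theorem \ref{thm:lower}).
\item Suppose also that the exosignal is bounded and the transfer function $\PP$ has no imaginary zeros. For $\ell>0$ and a power-law edge, the least root-mean-square error at mean update rate $\rho\to\infty$ is
\[
(\sqrt2+o(1))\,\GM(f)\,\frac{|\PP(2\pi i\rho)|}{2\pi\rho},
\]
where $\GM(f)$ is the geometric mean of $|f|$ and $f$ is the derivative of the steady-state input. For periodic updates, the root mean square of $f$ replaces $\GM(f)$ (Theorem \ref{thm:rate}).
\end{enumerate}

The lower bounds apply to every piecewise constant input whose size and number of updates grow at most exponentially, however it is generated. They therefore settle, asymptotically and for this problem, the comparison between event-triggered and periodic control raised in \cite{AB}. The second result shows that the cubic law is a property of the PDE that modal truncation destroys.

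Several classical ideas are used. The regulator has the incremental, or velocity, form known from digital PID control \cite{AH}. Its ripple is computed with the contour formula for the error of the trapezoidal rule \cite{TW}. The lower bounds count poles with Jensen's formula, in the spirit of lower bounds for rational approximation \cite{New}. Geometric means appear in that subject too, in the sharp error asymptotics for Markov functions \cite{BSW}. Here these tools are linked by two facts. Increments applied on an analytic clock produce almost no low-frequency error, and the update instants of any accurate input are the poles of a function whose size is known on both sides of the time axis.

\textbf{Notation:} $\langle\cdot,\cdot\rangle$ is the inner product of $Z=L^2(0,1)$. Real spaces are complexified when needed. A hat denotes the Laplace transform, and $\sqrt s$ is the principal root. The letter $C$ denotes positive constants that may change from line to line. An exponential polynomial is a finite linear combination of functions $t^je^{\lambda t}$. For such a function $F\not\equiv0$, $a(F)$ is the largest real part of the exponents $\lambda$ that occur in it. We write
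\[
\MM\psi=\lim_{T\to\infty}\frac1T\int_0^T\psi\dd t,\qquad
\RMS(\psi)^2=\limsup_{T\to\infty}\frac1T\int_0^T|\psi|^2\dd t,\qquad
\GM(\psi)=\exp\MM\ln|\psi|.
\]

\section{Problem setup}

As in \cite{LFW}, the plant, the exosystem and the tracking error are
\begin{equation}\label{eq:plant}
\begin{aligned}
&z^o_t=(p(x)z^o_x)_x+q(x)z^o+g(x)d_1w(t),\qquad 0<x<1,\\
&z^o_x(0,t)=d_2w(t),\qquad z^o_x(1,t)=u(t)+d_3w(t),\\
&\dot w=Sw,\qquad e(t)=\int_0^1c(x)z^o(x,t)\dd x+Qw(t).
\end{aligned}
\end{equation}
All data are real. Here $p\in C^2[0,1]$ is positive, $q\in C^1[0,1]$, the functions $g$, $c$ and $z^o(\cdot,0)$ belong to $Z$, and $c\ne0$. The eigenvalues of the matrix $S\neq0$ have nonnegative real parts. The rows $d_i$ and $Q$ generate the disturbances and the reference.

\begin{definition}
An input $u$ is \emph{admissible} if it is right-continuous, is constant between \emph{update instants} $0<t_1<t_2<\cdots$, and satisfies
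\[
|u(t)|+J(t)\leqslant Me^{Mt},\qquad J(t):=\#\{k\geqslant1:t_k\leqslant t\},
\]
for some $M>0$ and all $t\geqslant0$.
\end{definition}

The objective is to obtain $e(t)=O(e^{-\delta t})$ with an admissible input for which $J$ grows as slowly as possible. The answer involves the \emph{diffusion distance}
\begin{equation}\label{eq:ell}
\ell=\int_{x_c}^1\frac{\dd x}{\sqrt{p(x)}},\qquad x_c=\max\operatorname{supp}c .
\end{equation}
Thus $\ell>0$ exactly when $c$ vanishes near the actuator.

\begin{definition}
The weight $c$ has a \emph{regular edge} if $c(x)=(c_0+o(1))(x_c-x)^\alpha$ as $x\uparrow x_c$, for some $c_0\ne0$ and $\alpha>-1/2$.
\end{definition}

Indicator functions of intervals and all other nonzero piecewise polynomials have a regular edge.

\section{Controller design}

\subsection{Steady state formulation}

Let $Az=(pz')'+qz$ with homogeneous Neumann conditions. Denote its eigenvalues by $-\lambda_n$, where $\lambda_1<\lambda_2<\cdots$, and its orthonormal eigenfunctions by $\phi_n$. Let $\phi(x,s)$ solve
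\[
(p\phi_x)_x+q\phi=s\phi,\qquad \phi(0,s)=1,\qquad\phi_x(0,s)=0 .
\]
The transfer function from $u$ to $e$ is $\PP=\NN/\DD$, where
\[
\NN(s)=\int_0^1c(x)\phi(x,s)\dd x,\qquad \DD(s)=\phi_x(1,s)
\]
are entire functions. The zeros of $\DD$ are the points $-\lambda_n$.

\begin{assumption}\label{as:zero}
$\NN(s)\ne0$ for all $s\in\sigma(S)\cup\{0\}$.
\end{assumption}

\begin{assumption}\label{as:obs}
$\langle c,\phi_n\rangle\ne0$ whenever $\lambda_n\leqslant\delta$.
\end{assumption}

Both conditions are imposed in \cite{LFW}, except that $\NN(0)\neq0$ is required there only if $0\in\sigma(S)$. By \cite[Proposition 3.1]{LFW}, when $\NN$ has no zero in $\sigma(S)$ the regulator equations
\[
(p\Pi')'+q\Pi+gd_1=\Pi S,\quad \Pi'(0)=d_2,\quad\Pi'(1)=\Gamma+d_3,\quad\int_0^1c\,\Pi\dd x+Q=0
\]
have a unique solution $(\Pi,\Gamma)$. The transient state $z=z^o-\Pi w$ and the input error $v=u-\Gamma w$ satisfy
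\begin{equation}\label{eq:trans}
z_t=(pz_x)_x+qz,\qquad z_x(0,t)=0,\qquad z_x(1,t)=v(t),\qquad e=\langle c,z\rangle .
\end{equation}
Let
\[
f(t)=\Gamma Sw(t)
\]
be the derivative of the steady-state input $\Gamma w$. If $f\equiv0$, a hold can reproduce that input exactly. Otherwise we put
\begin{equation}\label{eq:gamma}
a=a(f),\qquad \gamma_*=\frac{(a+\delta)^2}{3\pi\ell^2}\quad(\ell>0).
\end{equation}
Note that $0\leqslant a\leqslant\max\Re\sigma(S)$.

\subsection{High-frequency attenuation}

Let $\Sigma=\{s:|\arg s|\leqslant7\pi/8\}$.

\begin{proposition}\label{prop:att}
For all large $s\in\Sigma$,
\begin{equation}\label{eq:att}
\|\phi(\cdot,s)/\DD(s)\|_{L^2(0,x_c)}\leqslant Ce^{-\ell\Re\sqrt s}.
\end{equation}
If $c$ has a regular edge, then there is $C_P\ne0$ such that, with $\beta=2+\alpha/2$,
\begin{equation}\label{eq:asym}
\PP(s)/s=(C_P+o(1))\,s^{-\beta}e^{-\ell\sqrt s}\qquad\text{as }s\to\infty\text{ in }\Sigma .
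\end{equation}
In that case $\NN$ has finitely many zeros in every half-plane $\Re s>b$.
\end{proposition}

The proof is given in the Appendix.

\subsection{Incremental controller construction}

We begin with a continuous-time compensator whose output is the derivative of the input:
\[
\dot\xi=A_c\xi+B_ce,\qquad\dot u=C_c\xi,\qquad\xi\in\rr^{n_c}.
\]
For $w=0$, this \emph{nominal loop} has the generator
\[
\cA(z,v,\xi)=\big((pz')'+qz,\ C_c\xi,\ A_c\xi+B_c\langle c,z\rangle\big)
\]
on $Z\times\rr\times\rr^{n_c}$. Its domain is given by $z\in H^2(0,1)$, $z'(0)=0$ and $z'(1)=v$. The substitution $z\mapsto z-x^2v/2$ turns $\cA$ into a bounded perturbation of the self-adjoint operator $A\oplus0\oplus0$. Hence $\cA$ has compact resolvent, $e^{\sigma\cA}$ is analytic in $\Re\sigma>0$, and $\|(s-\cA)^{-1}\|\leqslant C/|s|$ for large $s\in\Sigma$.

\begin{proposition}\label{prop:comp}
Let $\delta\geqslant0$ and let Assumptions \ref{as:zero} and \ref{as:obs} hold. There are matrices $A_c,B_c,C_c$, independent of $g$, $d_i$ and $Q$, such that:
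\begin{enumerate}
\item[\rm(C1)] $\|e^{t\cA}\|\leqslant Ce^{-\delta_1t}$ for some $\delta_1>\delta$;
\item[\rm(C2)] for every $w(0)$, the equation $\dot\xi_*=A_c\xi_*$ has a solution, linear in $w(0)$, with $C_c\xi_*=f$.
\end{enumerate}
\end{proposition}

This is a standard internal model construction, and the proof is in the Appendix. Nothing below depends on how (C1) and (C2) are obtained.

A \emph{clock} is an entire function $\theta$, real on $\rr$, such that
\begin{equation}\label{eq:clock}
\theta'(r)>0,\qquad|\theta''(r)|\leqslant2\theta'(r),\qquad\Im\theta(r+iy)>0\qquad(r\geqslant0,\ 0<y\leqslant1),
\end{equation}
and $\theta(r)\to\infty$ as $r\to\infty$. The regulator is designed as follows.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Step 1.} Choose $A_c,B_c,C_c$ satisfying (C1) and (C2).

\textbf{Step 2.} Choose a clock $\theta$. Let $t_1<t_2<\cdots$ be the positive times at which $\theta$ is an integer.

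\textbf{Step 3.} Keep $u$ constant between these times, and set
\begin{equation}\label{eq:reg}
\dot\xi(t)=A_c\xi(t)+B_ce(t-\tau(t)),\qquad u(t_k)=u(t_k^-)+\frac{C_c\xi(t_k)}{\theta'(t_k)} .
\end{equation}}}
\medskip

Here $\tau$ is an unknown measurable delay with $0\leqslant\tau(t)\leqslant t$. The sawtooth delays produced by sampling $e$ are a special case.

To write the closed-loop system, define
\[
X=(z,v,\xi-\xi_*),\qquad\nu=C_c(\xi-\xi_*),\qquad\Delta(t)=e(t-\tau(t))-e(t),
\]
and $\cB_1=(0,1,0)$, $\cB_2=(0,0,B_c)$. Let $m$ be the measure on $(0,\infty)$ with masses $1/\theta'(t_k)$ at the points $t_k$, minus Lebesgue measure. Then $\dd v=\nu\dd t+(f+\nu)\dd m$, so
\begin{equation}\label{eq:closed}
X(t)=e^{t\cA}X(0)+\int_{(0,t]}e^{(t-r)\cA}\cB_1(f+\nu)(r)\dd m(r)+\int_0^te^{(t-r)\cA}\cB_2\Delta(r)\dd r .
\end{equation}
Successive approximation between the updates gives a unique solution, and its components $z$ and $\xi$ are continuous.

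\section{Stability analysis}

Throughout this section $\ell>0$ and (C1), (C2) hold. We use one of two outputs $Y=\cC X$:
\begin{enumerate}
\item[(a)] $\cC(z,v,\xi)=(z|_{(0,x_c)},\xi)$, in which case we put $\beta=1$;
\item[(b)] $\cC(z,v,\xi)=(\langle c,z\rangle,\xi)$, in which case $c$ has a regular edge and $\beta$ is as in \eqref{eq:asym}.
\end{enumerate}
In both cases $e$ is a bounded linear functional of $Y$. Let $k(\sigma)=\cC e^{\sigma\cA}\cB_1$, and let $H(s)=\cC(s-\cA)^{-1}\cB_1$ be its Laplace transform.

\begin{lemma}\label{lem:kernel}
For $\sigma\neq0$ with $|\Im\sigma|\leqslant\min\{1,\Re\sigma\}$, we have $\|k(\sigma)\|\leqslant Ce^{-\delta_1\Re\sigma}$. If also $|\sigma|\leqslant2$, then
\begin{equation}\label{eq:kernel}
\|k(\sigma)\|\leqslant C|\sigma|^{2\beta-3/2}\exp\Big(-\Re\frac{\ell^2}{4\sigma}\Big).
\end{equation}
Moreover, $k^{(j)}(0+)=0$ and $\|k^{(j)}(t)\|\leqslant Ce^{-\delta_1t}$ for $t>0$ and $j=0,1,2$.
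\end{lemma}

\begin{proof}
Write $\sigma$ as the sum of $|\Im\sigma|(1\pm i)$ and a nonnegative number. The first bound then follows from (C1) and the semigroup property.

Let $\mathbf K(s)=C_c(s-A_c)^{-1}B_c$. For large $s\in\Sigma$, direct calculation gives
\begin{equation}\label{eq:resolvent}
(s-\cA)^{-1}\cB_1=\frac{1}{s-\mathbf K(s)\PP(s)}\Big(\frac{\phi(\cdot,s)}{\DD(s)},\ 1,\ (s-A_c)^{-1}B_c\PP(s)\Big).
\end{equation}
By Proposition \ref{prop:att}, $\|H(s)\|\leqslant C|s|^{-\beta}e^{-\ell\Re\sqrt s}$ there.

It suffices to prove \eqref{eq:kernel} for small $|\sigma|$. Put $\kappa_0=\ell/(2\sigma)$ and consider the two rays $\kappa=\kappa_0+xe^{\pm7\pi i/16}$, $x\geqslant0$. On these rays and between them, $\kappa^2\in\Sigma$ and $|\kappa|\geqslant\Re\kappa_0\geqslant\ell/(2\sqrt2|\sigma|)$. For small $|\sigma|$, the spectrum of $\cA$ therefore lies to the left of the curve $s=\kappa^2$, and
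\[
k(\sigma)=\frac1{\pi i}\int e^{\sigma\kappa^2}H(\kappa^2)\,\kappa\dd\kappa .
\]
Since $|\arg\sigma|\leqslant\pi/4$, on the rays we have
\[
\Re(\sigma\kappa^2-\ell\kappa)=\Re\Big(\sigma(\kappa-\kappa_0)^2-\frac{\ell^2}{4\sigma}\Big)\leqslant-|\sigma|x^2\sin\frac\pi8-\Re\frac{\ell^2}{4\sigma},
\]
and $|\kappa|^{1-2\beta}\leqslant C|\sigma|^{2\beta-1}$. Integration in $x$ gives \eqref{eq:kernel}. The claims about derivatives follow from Cauchy's estimates on discs of radius $\min\{t/2,1/2\}$.
\end{proof}

The exosystem acts on $Y$ through the \emph{ripple}
\[
R(t)=\int_{(0,t]}k(t-r)f(r)\dd m(r).
\]

\begin{lemma}\label{lem:ripple}
Let $\theta$ be a clock.
\begin{enumerate}
\item[\rm(i)] For every locally Lipschitz function $\psi$ and $j=0,1$,
\[
\Big\|\int_{(0,t]}k^{(j)}(t-r)\psi(r)\dd m(r)\Big\|\leqslant Ce^{-\delta_1t}\frac{|\psi(0)|}{\theta'(0)}+C\int_0^te^{-\delta_1(t-r)}\frac{|\psi(r)|+|\psi'(r)|}{\theta'(r)}\dd r,
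\]
where $C$ does not depend on $\theta$.
\item[\rm(ii)] Fix $r_0\in[0,1]$ with $\theta(r_0)\notin\mathbb Z$. For $t>2$, let $\mathcal P_t$ be the polygonal path from $r_0+i$ to $t-1+i$ to $t$. Then
\begin{equation}\label{eq:contour}
R(t)=2\Re\int_{\mathcal P_t}k(t-\zeta)f(\zeta)\Theta(\zeta)\dd\zeta+O(e^{-\delta_1t}),\qquad\Theta=\frac{e^{2\pi i\theta}}{1-e^{2\pi i\theta}} .
\end{equation}
The implied constant may depend on $\theta$ and $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dd m=(1/\theta')\dd(\lfloor\theta\rfloor-\theta)$, and $|\lfloor\theta\rfloor-\theta|\leqslant1$. Part (i) follows by integration by parts, using $k^{(j)}(0+)=0$ and $|\theta''|\leqslant2\theta'$.

For (ii), put $\Phi(\zeta)=k(t-\zeta)f(\zeta)$. Let $\mathcal P$ be the segment from $r_0$ to $r_0+i$ followed by $\mathcal P_t$, and let $\bar{\mathcal P}$ be its mirror image. By \eqref{eq:clock}, the only poles of $\Theta$ between these paths are the points $t_k\in(r_0,t)$. The residues are $-1/(2\pi i\theta'(t_k))$. The vertex $\zeta=t$ contributes nothing, because $\Phi$ vanishes there to infinite order by \eqref{eq:kernel}. Thus
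\[
\sum_{r_0<t_k\leqslant t}\frac{\Phi(t_k)}{\theta'(t_k)}=\int_{\mathcal P}\Phi\Theta\dd\zeta-\int_{\bar{\mathcal P}}\Phi\Theta\dd\zeta
=\int_{r_0}^t\Phi\dd r+2\Re\int_{\mathcal P}\Phi\Theta\dd\zeta ,
\]
where the last step uses $\Theta(\zeta)=-1-\overline{\Theta(\bar\zeta)}$. By Lemma \ref{lem:kernel}, the vertical segment and the part of $R(t)$ coming from $(0,r_0]$ are both $O(e^{-\delta_1t})$.
\end{proof}

On the oblique part of $\mathcal P_t$ we have $t-\zeta=(1-i)y$ with $0<y\leqslant1$. There \eqref{eq:kernel} reads
\begin{equation}\label{eq:oblique}
\|k((1-i)y)\|\leqslant Cy^{2\beta-3/2}e^{-\ell^2/(8y)} .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\ell>0$ and $\delta>0$, and let Assumptions \ref{as:zero} and \ref{as:obs} hold. Choose $A_c,B_c,C_c$ as in Proposition \ref{prop:comp}. There is $\tau_*>0$ with the following property. For $\gamma>0$, apply the regulator \eqref{eq:reg} with the clock
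\[
\theta(t)=\gamma(t+1)^3
\]
and any measurable delay with $0\leqslant\tau(t)\leqslant\min\{t,\tau_*\}$. Then $J(T)=\gamma T^3+O(T^2)$, and the following statements hold with constants independent of the delay.
\begin{enumerate}
\item[\rm(i)] If $f\equiv0$, and in particular if $w=0$, then $\|X(t)\|\leqslant Ce^{-\delta t}\|X(0)\|$.
\item[\rm(ii)] If $f\not\equiv0$ and $\gamma>\gamma_*$, then for all initial states of the plant and the regulator, the input is admissible and
\begin{equation}\label{eq:decay}
|e(t)|+\|z^o(\cdot,t)-\Pi w(t)\|_{L^2(0,x_c)}=O(e^{-\delta t}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Im\theta(r+iy)=\gamma y(3(r+1)^2-y^2)$, the function $\theta$ is a clock. The formula for $J$ is immediate. We use the output (a).

\emph{Step 1: $R(t)=O(e^{-\delta t})$.} In case (i), $R=0$. In case (ii), put $a'=\ell\sqrt{3\pi\gamma}-\delta$. Then $a'>a$, so $|f(r+iy)|\leqslant Ce^{a'r}$ for $r\geqslant0$ and $0\leqslant y\leqslant1$.

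On the horizontal part of $\mathcal P_t$ we have $|\Theta(r+i)|\leqslant Ce^{-6\pi\gamma r^2}$. Its contribution to \eqref{eq:contour} is at most
\[
C\int_0^\infty e^{-\delta_1(t-r)}e^{a'r-6\pi\gamma r^2}\dd r\leqslant Ce^{-\delta_1t}.
\]
On the oblique part, $2\pi\Im\theta(t-y+iy)\geqslant\omega y$ with $\omega=2\pi\gamma(3t^2-1)$. Hence $|\Theta|\leqslant(1+1/(\omega y))e^{-\omega y}$. Also
\[
\frac{\ell^2}{8y}+\omega y\geqslant\ell\sqrt{\omega/2}\geqslant(a'+\delta)t-C .
\]
By \eqref{eq:oblique}, this part contributes at most $Ce^{-\delta t}\int_0^1y^{1/2}(1+1/(\omega y))\dd y\leqslant Ce^{-\delta t}$.

\emph{Step 2: the feedback terms.} Write $Y=Y_0+Y_1$, where $Y_0=\cC e^{t\cA}X(0)+R$ and $Y_1$ contains the terms of \eqref{eq:closed} with $\nu$ and $\Delta$. Define
\begin{gather*}
M_0=\|X(0)\|+\sup_{t\geqslant0}e^{\delta t}\|R(t)\|,\qquad M_Y(T)=\sup_{t\leqslant T}e^{\delta t}\|Y(t)\|,\\
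M_\Delta(T)=\sup_{t\leqslant T}e^{\delta t}|\Delta(t)|,\qquad I(T)=\int_0^T\frac{M_Y(r)}{\theta'(r)}\dd r .
\end{gather*}
Let $\tau_*\leqslant1$. Then \eqref{eq:reg} gives $|\nu(r)|+|\nu'(r)|\leqslant Ce^{-\delta r}M_Y(r)$. Since $\cB_2$ lies in the domain of $\cA$, the kernel $\cC e^{t\cA}\cB_2$ and its derivative are $O(e^{-\delta_1t})$. Lemma \ref{lem:ripple}(i) therefore yields
\begin{equation}\label{eq:Y1}
e^{\delta t}\big(\|Y_1(t)\|+\|Y_1'(t)\|\big)\leqslant C(M_0+I(T))+C_1M_\Delta(T)
\end{equation}
for almost every $t\leqslant T$, where $C_1$ depends only on $\delta$ and the nominal loop.

In $\Delta$, we bound the contribution of $Y_0$ directly and that of $Y_1$ through its derivative. This gives
\[
M_\Delta(T)\leqslant C(M_0+I(T))+\tau_*e^\delta\|c\|C_1M_\Delta(T).
\]
Choose $\tau_*$ so that $\tau_*e^\delta\|c\|C_1\leqslant1/2$. Together with \eqref{eq:Y1}, we obtain
\[
M_\Delta(T)+M_Y(T)\leqslant C(M_0+I(T)).
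\]
Since $1/\theta'$ is integrable on $[0,\infty)$, Gronwall's inequality shows that $M_Y$ and $M_\Delta$ are bounded by $CM_0$. This proves \eqref{eq:decay}.

\emph{Step 3: the full state.} We now know that $|\nu|+|\Delta|\leqslant CM_0e^{-\delta t}$. The total variation of $m$ on unit intervals is uniformly bounded. Hence \eqref{eq:closed} and (C1) give (i). In case (ii) they give $X(t)=O(e^{a't})$, so $u$ is admissible.
\end{proof}

\begin{remark}
If $a$ is replaced by $\max\Re\sigma(S)$ when $\gamma$ is chosen, one regulator works for all $w(0)$, $g$, $d_i$ and $Q$. It also works, with a possibly smaller $\tau_*$, for any perturbed $p,q,c$ that preserve Assumption \ref{as:zero}, (C1) and the inequality $\gamma>\gamma_*$. No convergence of the state is claimed on $(x_c,1)$, where the ripple is larger. The update instants have no finite accumulation point, but their spacing tends to zero. The next section shows that no positive minimum spacing is compatible with \eqref{eq:decay}.
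\end{remark}

\section{Lower bound on the number of updates}\label{sec:lower}

We first record that an exponential polynomial is rarely small. The proof is in the Appendix.

\begin{lemma}\label{lem:sub}
Let $F\not\equiv0$ be an exponential polynomial, and let $n$ be the least order of a constant-coefficient differential operator that annihilates it. Then
\[
\meas\{t\in[T,T+1]:|F(t+iy)|\leqslant\eta e^{a(F)T}\}\leqslant C\eta^{1/n}
\]
for all $T\geqslant0$, $|y|\leqslant2$ and $\eta>0$, where $C$ depends only on $F$.
\end{lemma}

The next three lemmas concern \eqref{eq:trans} under the following hypothesis. No controller is involved.
\begin{enumerate}
\item[(H)] Relation \eqref{eq:asym} holds with $\ell\geqslant0$, $\NN$ has no zero in $\sigma(S)$, and $f\not\equiv0$. The input $u$ is admissible. For some $b_0\leqslant0$, we have $e^{-bt}e(t)\in L^2(0,\infty)$ for every $b>b_0$.
\end{enumerate}
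For large $\Re s$ we have $\hat e=\PP\hat v+\hat e_0$, where $\hat e_0(s)=\int_0^1c\,(s-A)^{-1}z(\cdot,0)\dd x$. Thus
\begin{equation}\label{eq:vhat}
s\hat v(s)=\frac{s}{\PP(s)}\big(\hat e(s)-\hat e_0(s)\big)=\frac{s\,\big(\DD(s)\hat e(s)-\DD(s)\hat e_0(s)\big)}{\NN(s)} .
\end{equation}
The function $\DD\hat e_0$ is entire. Therefore \eqref{eq:vhat} continues $s\hat v$ meromorphically to $\Re s>b_0$, with finitely many poles, all at zeros of $\NN$. The sum of the principal parts is the Laplace transform of a real exponential polynomial $f_0$. Put
\[
F=f+f_0 .
\]
The exponents of $f$ lie in $\sigma(S)$ and those of $f_0$ do not. Hence $F\not\equiv0$ and $a(F)\geqslant a$.

Let $t_0=0$ and $j_0=v(0)$, and let $j_k$ be the jump of $u$ at $t_k$ for $k\geqslant1$. For $\zeta\notin\rr$, define
\begin{equation}\label{eq:Psi}
\Psi(\zeta)=\frac1{2\pi i}\Big(\sum_{k\geqslant0}j_k\frac{e^{-(t_k-\zeta)^2}}{t_k-\zeta}-\int_\rr F(r)\frac{e^{-(r-\zeta)^2}}{r-\zeta}\dd r\Big).
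\end{equation}
The series converges by admissibility, and $|\Psi(\bar\zeta)|=|\Psi(\zeta)|$. Write $\Psi=\Psi_++\Psi_-$, where $\Psi_-$ is the contribution of the integral over $r<0$.

\begin{lemma}\label{lem:small}
Assume {\rm(H)}. For $b>b_0$ and $\varepsilon>0$ there is $C$ such that, for $0<y\leqslant2$,
\begin{equation}\label{eq:small}
|\Psi(t\pm iy)|\leqslant Cy^{-\beta-1}\exp\Big(\frac{(1+\varepsilon)\ell^2}{8y}+bt\Big)\qquad(t\geqslant0).
\end{equation}
For $t<0$ we have $|\Psi(t\pm iy)|\leqslant Cy^{-1}e^{C|t|}$. If $F$ is bounded on $\rr$, the factor $e^{C|t|}$ can be omitted.
\end{lemma}

\begin{proof}
The bounds for $t<0$ follow directly from \eqref{eq:Psi}. So does the bound $|\Psi_-(t+iy)|\leqslant Cy^{-1}e^{-t^2}$ for $t\geqslant0$.

Let $\mu$ be the measure on $[0,\infty)$ with masses $j_k$ at the points $t_k$, minus $F(r)\dd r$. Its Laplace transform is $\hat\mu=s\hat v-\hat f_0$, which extends analytically to $\Re s>b_0$. In every closed vertical strip of finite width in that half-plane, $\hat e$, $\hat e_0$ and $\hat f_0$ are bounded for large $|\Im s|$. By \eqref{eq:asym} and \eqref{eq:vhat}, in such a strip
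\begin{equation}\label{eq:muhat}
|\hat\mu(b+i\omega)|\leqslant C(1+|\omega|)^\beta e^{\ell\sqrt{|\omega|/2}} .
\end{equation}

The function $t\mapsto\Psi_+(t+iy)$ is the convolution of $\mu$ with $\frac{i}{2\pi}e^{-(t+iy)^2}/(t+iy)$. The two-sided Laplace transform of this kernel is $e^{isy}W(s)$, where
\[
W(s)=\frac i{2\pi}\int_{\rr+iy}e^{-\zeta^2-s\zeta}\frac{\dd\zeta}{\zeta}=\frac1{2\sqrt\pi}\int_{-\infty}^{-is}e^{-x^2/4}\dd x .
\]
The two expressions agree because both equal $1/2$ at $s=0$ and they have the same derivative. The second one gives
\begin{equation}\label{eq:W}
|W(b+i\omega)|\leqslant e^{b^2/4}\quad(\omega\geqslant0),\qquad|W(b+i\omega)|\leqslant e^{(b^2-\omega^2)/4}\quad(\omega<0).
\end{equation}
For large $b$, Laplace inversion yields
\begin{equation}\label{eq:inv}
\Psi_+(t+iy)=\frac1{2\pi i}\int_{\Re s=b}e^{s(t+iy)}W(s)\hat\mu(s)\dd s .
\end{equation}
By \eqref{eq:muhat} and \eqref{eq:W}, the line can be moved to any $b>b_0$. Therefore
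\[
|\Psi_+(t+iy)|\leqslant Ce^{bt}\int_0^\infty(1+\omega)^\beta e^{\ell\sqrt{\omega/2}-\omega y}\dd\omega .
\]
Since $\ell\sqrt{\omega/2}-\omega y/(1+\varepsilon)\leqslant(1+\varepsilon)\ell^2/(8y)$, this gives \eqref{eq:small}.
\end{proof}

So $\Psi$ is small on both sides of the real axis. Its continuation from above to below, however, is $\Psi-F$, which is large. The next lemma shows that such a change requires many poles.

\begin{lemma}\label{lem:jensen}
Assume {\rm(H)}. Let $0<y\leqslant1$ and $\sum_ke^{-t_k/y}<\infty$. There are nonnegative functions $K_1,K_2,K_3$ on $\rr$, depending only on $y$, with
\begin{equation}\label{eq:K}
\int K_1=\frac13,\quad\int K_2=\frac23,\quad\int K_3=\frac{2\pi y}3,\quad yK_1(t)+yK_2(t)+K_3(t)\leqslant Ce^{-|t|/y}
\end{equation}
for an absolute constant $C$, such that for all real $t$,
\begin{equation}\label{eq:jensen}
\begin{aligned}
\ln|(F-\Psi)(t-iy)|\leqslant{}&\int_\rr K_1(t-r)\ln|\Psi(r+iy)|\dd r\\
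&+\int_\rr K_2(t-r)\ln|(F-\Psi)(r-2iy)|\dd r+\sum_{k\geqslant0}K_3(t-t_k).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Define $h(\zeta)$ for $\Im\zeta>-3$ by \eqref{eq:Psi}, with the integral taken along $\rr-3i$. This function is meromorphic, with at most simple poles at the points $t_k$ and no other poles. Moving the line back to $\rr$ shows that $h=\Psi$ above the real axis and $h=\Psi-F$ below it.

Let $\mathcal G$ be the Green function of the strip $-2y<\Im\zeta<y$, normalized to have the singularity $-\ln|\zeta-\zeta'|$. Let $K_1$ and $K_2$ be the Poisson kernels of the upper and lower sides, seen from $-iy$. Put $K_3(t)=\mathcal G(t-iy,0)$.

The harmonic measure of the upper side is $(\Im\zeta+2y)/(3y)$, which gives the first two integrals in \eqref{eq:K}. The function $U(\eta)=\int\mathcal G(t+i\eta,0)\dd t$ vanishes at $\eta=-2y$ and $\eta=y$. It is affine on each side of $0$, and its slope drops by $2\pi$ at $0$. Hence $\int K_3=U(-y)=2\pi y/3$. The last bound in \eqref{eq:K} follows by scaling from the explicit kernels of a strip of width $3$, which decay like $e^{-\pi|t|/3}$.

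The function $V=\ln|h|-\sum_k\mathcal G(\cdot,t_k)$ is subharmonic in the strip. By the Schwarz lemma, $e^{-\mathcal G(\zeta,t_k)}\leqslant\min\{1,|\zeta-t_k|/y\}$. Applying this to each term in the definition of $h$, and using admissibility, we get $V(\zeta)\leqslant C(1+|\Re\zeta|)$, with $C$ depending on $y$ and $u$. By the Phragm\'en--Lindel\"of principle, $V$ is at most the Poisson integral of the boundary values of $\ln|h|$. At $\zeta=t-iy$, this is \eqref{eq:jensen}.
\end{proof}

\begin{lemma}\label{lem:count}
Assume {\rm(H)} and $\bar a:=a(F)-b_0>0$. If $\ell>0$, then $\liminf_{T\to\infty}J(T)/T^3\geqslant\bar a^2/(3\pi\ell^2)$. If $\ell=0$, then $\liminf_{T\to\infty}T^{-1}\ln J(T)>0$.
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$ and an integer $L\geqslant1$. The constants in the terms $O(\varepsilon)$ below depend only on $\bar a$. For large $T$, choose
\[
y=\frac{\ell^2}{4\bar aT}\quad\text{if }\ell>0,\qquad y=\exp\Big(-\frac{\bar aT}{2\beta+2}\Big)\quad\text{if }\ell=0 .
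\]
In both cases, Lemma \ref{lem:small} with $b=b_0+\varepsilon$ shows that on the lines $\Im\zeta\in\{y,-y,-2y\}$,
\begin{equation}\label{eq:lines}
\ln|\Psi(\zeta)|\leqslant\big(a(F)-\bar a/2+O(\varepsilon)\big)T+C(1+|\Re\zeta-T|).
\end{equation}
On the same lines, $\ln|F(\zeta)|\leqslant(a(F)+\varepsilon)T+C(1+|\Re\zeta-T|)$. For small $\varepsilon$, this bound also holds for $\ln|F-\Psi|$.

By Lemma \ref{lem:sub}, for large $T$ there is a set $E_T\subset[T,T+L]$ of measure at least $(1-\varepsilon)L$ on which $|F(t-iy)|\geqslant2e^{(a(F)-\varepsilon)T}$. By \eqref{eq:lines}, $|(F-\Psi)(t-iy)|\geqslant e^{(a(F)-\varepsilon)T}$ on $E_T$.

Lemma \ref{lem:jensen} applies for large $T$, because then $1/y>2M$. Insert these bounds in \eqref{eq:jensen}. The terms $a(F)T$ cancel, and we obtain
\begin{equation}\label{eq:many}
\sum_kK_3(t-t_k)\geqslant\big(\bar a/6-O(\varepsilon)\big)T\qquad(t\in E_T).
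\end{equation}
Choose $L_0$, independent of $L$, $\varepsilon$ and $T$, such that $L_0/y\geqslant2MT$ for large $T$. By \eqref{eq:K} and $J(t)\leqslant Me^{Mt}$, the points $t_k$ outside $(T-L_0,T+L+L_0]$ contribute $O(e^{-MT})$ to \eqref{eq:many}. Integrating over $E_T$ and using $\int K_3=2\pi y/3$, we find
\[
J(T+L+L_0)-J(T-L_0)\geqslant(1-O(\varepsilon))\frac{L\bar aT}{4\pi y}
\]
for all large $T$. If $\ell=0$, the right side grows exponentially, as claimed. If $\ell>0$, it equals $(1-O(\varepsilon))L\bar a^2T^2/(\pi\ell^2)$. Summing over the multiples $T$ of $L+2L_0$ gives
\[
\liminf_{T\to\infty}\frac{J(T)}{T^3}\geqslant(1-O(\varepsilon))\frac{L}{L+2L_0}\,\frac{\bar a^2}{3\pi\ell^2}.
\]
Let $\varepsilon\to0$ and $L\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $\NN$ has no zero in $\sigma(S)$, $f\not\equiv0$, $\delta\geqslant0$ and $a+\delta>0$. Let $u$ be any admissible input.
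\begin{enumerate}
\item[\rm(i)] Let $\ell>0$. Suppose either that $c$ has a regular edge and $e(t)=O(e^{-\delta t})$, or that $c$ is arbitrary and \eqref{eq:decay} holds. Then
\[
\liminf_{T\to\infty}\frac{J(T)}{T^3}\geqslant\gamma_*=\frac{(a+\delta)^2}{3\pi\ell^2}.
\]
\item[\rm(ii)] Let $\ell=0$, let $c$ have a regular edge, and let $e(t)=O(e^{-\delta t})$. Then
\[
\liminf_{T\to\infty}T^{-1}\ln J(T)>0 .
\]
\item[\rm(iii)] The conclusion of {\rm(ii)} also holds if $e(t)=O(e^{-\delta t})$ and \eqref{eq:trans} is replaced by a finite-dimensional system $\dot z=A_0z+B_0v$, $e=C_0z$. Here $\DD(s)=\det(s-A_0)$ and $\NN(s)=\DD(s)C_0(s-A_0)^{-1}B_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c$ has a regular edge and $e=O(e^{-\delta t})$, then (H) holds with $b_0=-\delta$, and $\bar a\geqslant a+\delta$. Lemma \ref{lem:count} gives (ii) and the first case of (i).

For the second case of (i), choose $\tilde c$ equal to a real polynomial on $[0,x_c]$ and to zero elsewhere, such that $\tilde c(x_c)\neq0$ and $\int_0^1\tilde c\,\phi(\cdot,\lambda)\dd x\ne0$ for all $\lambda\in\sigma(S)$. This is possible because each of these finitely many conditions excludes only a proper subspace of the polynomials. By \eqref{eq:decay}, the output $\langle\tilde c,z\rangle$ of \eqref{eq:trans} is $O(e^{-\delta t})$. It satisfies (H) with the same $f$ and $\ell$, so Lemma \ref{lem:count} applies.

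For (iii), the proofs of Lemmas \ref{lem:small}--\ref{lem:count} use the plant only through \eqref{eq:asym}, \eqref{eq:vhat}, and the facts that $\DD\hat e_0$ is entire and $\hat e_0$ is bounded for large $|\Im s|$. These hold for the finite-dimensional system, with $\ell=0$ and with $\beta-1$ equal to its relative degree.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:upper}, with $f\not\equiv0$, the infimum of $\limsup J(T)/T^3$ over all admissible inputs that achieve \eqref{eq:decay} is exactly $\gamma_*$. For a regular edge, the same is true when only $e=O(e^{-\delta t})$ is required. Knowledge of the full state or of the exosignal does not lower this constant, and neither does event triggering. The case $\delta=0$ of Theorem \ref{thm:lower} shows that, for $a>0$ and a regular edge, even a bounded error requires at least cubically many updates.
\end{remark}

\section{Output regulation in the presence of an update rate limit}

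We now fix the mean update rate and ask how small the error can be. Let $w$ be bounded on $[0,\infty)$ and let $f\not\equiv0$. Then
\[
f(t)=\sum_jf_je^{i\omega_jt}
\]
is a finite sum with distinct real frequencies $\omega_j\ne0$. Its geometric mean exists and is positive, as is shown at the start of the proof below.

For given initial states $z^o(\cdot,0)$ and $w(0)$, let $\mathcal E(\rho)$ be the infimum of $\RMS(e)$ over all admissible inputs with $\limsup_{T\to\infty}J(T)/T\leqslant\rho$. Let $\mathcal E_{\rm per}(\rho)$ be the infimum over those with $t_k=k/\rho$. Put
\begin{equation}\label{eq:eps}
\Omega=2\pi\rho,\qquad\epsilon_\rho=\frac{|\PP(i\Omega)|}{\Omega}.
\end{equation}
For a regular edge, \eqref{eq:asym} gives $\epsilon_\rho=(|C_P|+o(1))\Omega^{-\beta}e^{-\ell\sqrt{\pi\rho}}$.

\begin{theorem}\label{thm:rate}
Let $\ell>0$, let $c$ have a regular edge, and let Assumptions \ref{as:zero} and \ref{as:obs} hold with $\delta=0$. Suppose that $\NN$ has no zero on the imaginary axis, $w$ is bounded and $f\not\equiv0$. Then
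\[
\lim_{\rho\to\infty}\frac{\mathcal E(\rho)}{\epsilon_\rho}=\sqrt2\,\GM(f),\qquad
\lim_{\rho\to\infty}\frac{\mathcal E_{\rm per}(\rho)}{\epsilon_\rho}=\sqrt2\,\RMS(f).
\]
The regulator \eqref{eq:reg} with $\tau\equiv0$ attains the second limit with the clock $\theta(t)=\rho t$. It comes arbitrarily close to the first limit with clocks that depend on $f$.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
Under these assumptions $\mathcal E(\rho)>0$ for large $\rho$, and hence for all $\rho$. So no finite mean update rate gives $e(t)\to0$. As $\rho\to\infty$, no triggering rule can improve on periodic updating by more than the factor $\RMS(f)/\GM(f)$. This factor is approached by clocks that run slightly faster where $|f|$ is large, at a rate of about
\[
\rho+\frac2\ell\sqrt{\frac\rho\pi}\,\ln\frac{|f(t)|}{\GM(f)},
\]
smoothed near the zeros of $f$. A sinusoid of amplitude one has $\RMS=1/\sqrt2$ and $\GM=1/2$, so in that case the factor is $\sqrt2$.
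\end{remark}

\section{Example}

We evaluate the formulas for the sensor and signals of the example in \cite{LFW}. Take $p=q=g=1$, and let $c$ be the indicator function of $[0,x_c]$ with $x_c=1/(2\sqrt2)$. The reference is constant and the distributed disturbance is $\sin3t$. The plant is unstable, since $\lambda_n=(n-1)^2\pi^2-1$. With $\kappa^2=s-1$,
\[
\NN(s)=\frac{\sinh(\kappa x_c)}{\kappa},\qquad\DD(s)=\kappa\sinh\kappa,\qquad\ell=1-x_c\approx0.646 .
\]
The zeros of $\NN$ are $1-8\pi^2j^2$, $j\geqslant1$, and $\langle c,\phi_1\rangle\neq0$. Thus all our assumptions hold for $0\leqslant\delta\leqslant2$.

For $\delta=2$ we have $a=0$ and $\gamma_*\approx1.016$. The clock $\theta(t)=1.02(t+1)^3$ therefore gives $e(t)=O(e^{-2t})$, and no admissible input with $J(T)\leqslant1.01\,T^3$ for large $T$ does so. If the reference is changed to $e^{t/2}$, then $\gamma_*\approx1.587$.

Return to the constant reference, and let $U$ be the amplitude of the sinusoidal part of $\Gamma w$. Theorem \ref{thm:rate} gives
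\[
\mathcal E(\rho)\sim\frac{3U}{\sqrt2}\,\frac{e^{-\ell\sqrt{\pi\rho}}}{(2\pi\rho)^2},\qquad\mathcal E_{\rm per}(\rho)\sim\sqrt2\,\mathcal E(\rho).
\]
The leading term of $\mathcal E(\rho)$ is about $1.4\cdot10^{-5}\,U$ at $\rho=10$ and $5.7\cdot10^{-11}\,U$ at $\rho=100$.

\section{Conclusion}

When the sensor is separated from the actuator, diffusion makes exact regulation through a zero-order hold possible with polynomially many updates. Under the stated assumptions, we found the optimal cubic growth and its constant, and a finite-dimensional error-feedback regulator that approaches it. We also found the exact asymptotics of the least error at a large mean update rate. The analysis assumes exact update times and exact input levels. Quantized or on-off actuators, semilinear plants and higher space dimensions are left open.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:att}]
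Let $\kappa=\sqrt s$ and $L(x)=\int_0^xp^{-1/2}$. In $\Sigma$ we have $\Re\kappa\geqslant|\kappa|\sin(\pi/16)$. The Liouville transformation and the standard estimates for the Sturm--Liouville initial value problem \cite[Chapter 1]{LS} give, uniformly in $x$,
\begin{align*}
\phi(x,s)&=(p(0)/p(x))^{1/4}\cosh(\kappa L(x))+O\big(|\kappa|^{-1}e^{L(x)\Re\kappa}\big),\\
\DD(s)&=\tfrac12p(0)^{1/4}p(1)^{-3/4}\kappa e^{\kappa L(1)}\big(1+O(|\kappa|^{-1})\big).
\end{align*}
Since $\ell=L(1)-L(x_c)$, this proves \eqref{eq:att}.

For a regular edge, substitute $r=L(x_c)-L(x)$ in the integral that defines $\NN$. The leading term becomes $e^{\kappa L(x_c)}\int_0^{L(x_c)}\psi(r)e^{-\kappa r}\dd r$, where $\psi$ is integrable and $\psi(r)=(c_1+o(1))r^\alpha$ as $r\downarrow0$, with $c_1\ne0$. By Watson's lemma, this integral is $(c_2+o(1))\kappa^{-\alpha-1}$ with $c_2\neq0$, uniformly in the sector. The remaining terms are $O(|\kappa|^{-\alpha-2}e^{L(x_c)\Re\kappa})$. Division by $s\DD(s)$ gives \eqref{eq:asym}. The last claim follows because $\NN$ is entire and each half-plane $\Re s>b$ lies in $\Sigma$ apart from a bounded set.
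\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Let $m_S$ be the minimal polynomial of $S$, and put $m_0(s)=m_S(s)/\gcd(m_S(s),s)$. Its degree is positive because $S\ne0$. Let $(S_0,B_0,C_0)$ be a minimal realization of $1/m_0$. Attach to \eqref{eq:trans} the filter
\[
\dot v=C_0\eta,\qquad\dot\eta=S_0\eta+B_0u_1 .
\]
The resulting system has state $(z,v,\eta)$, input $u_1$ and output $e$. Its input and output operators are bounded. Its generator has compact resolvent and generates an analytic semigroup. We show that it is stabilizable and detectable with a rate greater than $\delta$.

The modes satisfy $\dot z_n=-\lambda_nz_n+p(1)\phi_n(1)v$. The $\lambda_n$ are distinct, $\phi_n(1)\ne0$, and the filter is a minimal realization of $1/(sm_0(s))$, which has no zeros. So the finite-dimensional cascade of the filter and the modes with $\lambda_n\leqslant\delta$ is controllable. All other modes have $\lambda_n>\delta$. This gives stabilizability.

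For detectability, suppose that $(z,v,\eta)$ is an eigenvector with eigenvalue $\lambda$, where $\Re\lambda\geqslant-\delta$, and that $\int_0^1cz\dd x=0$. Then $z=z(0)\phi(\cdot,\lambda)$, $v=z(0)\DD(\lambda)$ and $z(0)\NN(\lambda)=0$. If $\lambda\in\sigma(S)\cup\{0\}$, Assumption \ref{as:zero} gives $z=0$ and $v=0$. Then $C_0\eta=\lambda v=0$, so $\eta=0$ by minimality. For any other $\lambda$, we have $\eta=0$ and $v=0$, so $z=0$ by Assumption \ref{as:obs}. Hence no such eigenvector exists, and the Hautus test \cite[Theorem 5.2.11]{CZ} gives detectability.

An exponentially stabilizable and detectable system with bounded input and output operators of finite rank can be exponentially stabilized by a finite-dimensional dynamic output feedback \cite{JN}. (For constructive designs for parabolic plants, see \cite{KF,NP}.) Apply this result with the generator shifted by $\delta$. Let $\xi$ consist of $\eta$ and the state of that feedback, and put $C_c\xi=C_0\eta$. This gives (C1).

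Finally, $m_0(S)S=0$, so $m_0(\dd/\dd t)f=0$. Hence $f=C_0\eta_*$ for a unique solution of $\dot\eta_*=S_0\eta_*$. Then $\xi_*=(\eta_*,0)$ satisfies (C2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Let $\mathcal V$ be the $n$-dimensional kernel of the annihilating operator, with the norm $\|\Phi\|=\max_{j<n}|\Phi^{(j)}(0)|$. Choose an exponent $\lambda$ of $F$ with $\Re\lambda=a(F)$. Removing one factor $\dd/\dd t-\lambda$ from the annihilator gives an operator of order $n-1$ that maps $F$ to a nonzero multiple of $e^{\lambda t}$. Hence $F(\cdot+T+iy)\in\mathcal V$ has norm at least $e^{a(F)T}/C$.

It remains to prove that $\meas\{t\in[0,1]:|\Phi(t)|\leqslant\eta\}\leqslant C\eta^{1/n}$ for $\Phi\in\mathcal V$ with $\|\Phi\|=1$ and for small $\eta$. On $[0,1]$, the derivatives of $\Phi$ up to order $n$ are uniformly bounded, and $\max_{j<n}|\Phi^{(j)}(t)|$ is uniformly bounded below. So $[0,1]$ splits into a bounded number of intervals, on each of which the real or the imaginary part of some $\Phi^{(j)}$, $j<n$, has modulus at least a fixed $c_1>0$. If $j=0$, the sublevel set misses that interval for $\eta<c_1$. If $j\geqslant1$, we use the elementary fact that a real function with $|\psi^{(j)}|\geqslant c_1$ on an interval satisfies $\meas\{|\psi|\leqslant\eta\}\leqslant C_j(\eta/c_1)^{1/j}$ there; see \cite{CCW}.
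\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $n\geqslant2$ be the order of $f$ in Lemma \ref{lem:sub}. That lemma gives, uniformly for $T\geqslant0$ and $|y|\leqslant2$,
\[
\int_T^{T+1}\ln\Big(1+\frac\eta{|f(t+iy)|}\Big)\dd t\leqslant C\int_0^\infty\Big(\frac{\eta}{e^x-1}\Big)^{1/n}\dd x\leqslant C\eta^{1/n}.
\]
The function $\ln(|f(\cdot+iy)|+\eta)$ is almost periodic and depends continuously on $y$ in the uniform norm. Therefore $\MM\ln|f(\cdot+iy)|$ exists, is finite and is continuous in $y$. Also
\begin{equation}\label{eq:GM}
\lim_{\eta\downarrow0}\MM\ln(|f|+\eta)=\ln\GM(f).
\end{equation}
Unless stated otherwise, $o(1)$ refers to $\rho\to\infty$.

\emph{Step 1: upper bounds.} Let $\chi$ be a real finite sum of sinusoids with $\MM\chi=0$. Define $\theta$ by
\[
\theta(0)=0,\qquad\theta'(t)=\rho+\frac2\ell\sqrt{\frac\rho\pi}\,\chi(t).
\]
For $|\Im\zeta|\leqslant1$ we have $\theta'(\zeta)=\rho+O(\sqrt\rho)$ and $\theta''(\zeta)=O(\sqrt\rho)$. For large $\rho$, it follows that $\theta$ is a clock, $\theta'\geqslant\rho/2$ on $\rr$, and $\Im\theta(r+iy)\geqslant\rho y/2$ for $0<y\leqslant1$. Also $J(T)/T\to\rho$.

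Apply \eqref{eq:reg} with $\tau\equiv0$, and use the output (b). By \eqref{eq:resolvent}, the first component of $H$ is $G=\PP/(s-\mathbf K\PP)$. Put $\omega(t)=2\pi\theta'(t)$. Then $\ell\sqrt{\omega(t)/2}=\ell\sqrt{\pi\rho}+\chi(t)+o(1)$. By \eqref{eq:asym}, uniformly in $t$,
\begin{equation}\label{eq:G}
|G(i\omega(t))|=(1+o(1))\,\epsilon_\rho e^{-\chi(t)},\qquad\|H(i\omega(t))\|\leqslant C\epsilon_\rho .
\end{equation}

In \eqref{eq:contour}, the horizontal part contributes $O(e^{-\pi\rho})$. On the oblique part, put $\sigma=t-\zeta=(1-i)y$. By \eqref{eq:oblique} and $\Im\theta\geqslant\rho y/2$, the values of $y$ outside $[\rho^{-3/5},\rho^{-2/5}]$ contribute $O(e^{-\rho^{3/5}/C})=o(\epsilon_\rho)$. Inside that interval, $\sqrt\rho\,y^2\leqslant\rho^{-3/10}$ and $|e^{2\pi i\theta}|\leqslant e^{-\pi\rho^{2/5}}$. Taylor's formula then gives
\[
f(t-\sigma)\Theta(t-\sigma)=e^{2\pi i\theta(t)}e^{-i\omega(t)\sigma}\big(f(t)+O(\rho^{-3/10})\big).
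\]
The error term contributes $o(\epsilon_\rho)$, because Laplace's method gives
\[
\int_0^\infty y^{2\beta-3/2}e^{-\ell^2/(8y)-\omega y}\dd y\leqslant C\omega^{-\beta}e^{-\ell\sqrt{\omega/2}}\qquad(\omega\geqslant1).
\]
In the main term we restore the range $0<y\leqslant1$, again at a cost $o(\epsilon_\rho)$. By Cauchy's theorem, $\int_0^{1-i}k(\sigma)e^{-i\omega\sigma}\dd\sigma=H(i\omega)+O(e^{-\omega})$. We conclude that
\begin{equation}\label{eq:Rasym}
\limsup_{t\to\infty}\big\|R(t)-2\Re\big[H(i\omega(t))f(t)e^{2\pi i\theta(t)}\big]\big\|=o(\epsilon_\rho).
\end{equation}

Since $|\nu|+|\nu'|\leqslant C\|Y\|$, equation \eqref{eq:closed} and Lemma \ref{lem:ripple}(i) give
\[
\|Y(t)-R(t)\|\leqslant Ce^{-\delta_1t}\|X(0)\|+\frac C\rho\int_0^te^{-\delta_1(t-r)}\|Y(r)\|\dd r .
\]
For large $\rho$, it follows that $Y$ is bounded and $\limsup_{t\to\infty}\|Y-R\|=O(\epsilon_\rho/\rho)$. By \eqref{eq:closed}, $X$ is bounded too, so $u$ is admissible.

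Let $V(t)=G(i\omega(t))f(t)$. On discs of radius $\sqrt\rho$ about $i\omega(t)$ we have $|G|\leqslant C\epsilon_\rho$. Cauchy's estimate and $\omega'=O(\sqrt\rho)$ give $|V|+|V'|\leqslant C\epsilon_\rho$. Integration by parts shows that the long-time averages of $V^2e^{4\pi i\theta}$ are $O(\epsilon_\rho^2/\rho)$. Since $(2\Re[Ve^{2\pi i\theta}])^2=2|V|^2+2\Re[V^2e^{4\pi i\theta}]$, relations \eqref{eq:G} and \eqref{eq:Rasym} yield
\[
\RMS(e)=(\sqrt2+o(1))\,\epsilon_\rho\RMS(fe^{-\chi}).
\]
The choice $\chi=0$ gives the upper bound for $\mathcal E_{\rm per}$. For $\mathcal E$, use the Weierstrass theorem to approximate $\ln(|f|+\eta)-\MM\ln(|f|+\eta)$ uniformly by a polynomial in $f$ with mean zero, and take this polynomial as $\chi$. By \eqref{eq:GM}, $\RMS(fe^{-\chi})$ can then be made smaller than any number above $\GM(f)$.

\emph{Step 2: a mean-square bound on $\Psi$.} Fix $E>0$. Suppose that for arbitrarily large $\rho$ there is an admissible input with
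\begin{equation}\label{eq:good}
\limsup_{T\to\infty}J(T)/T\leqslant\rho,\qquad\RMS(e)\leqslant E\epsilon_\rho .
\end{equation}
Then (H) holds with $b_0=0$. If $f_0\not\equiv0$, then $a(F)>0$, and Lemma \ref{lem:count} contradicts $J(T)=O(T)$. Hence $F=f$ and $\hat\mu=s\hat v$.

Define the upper Abel mean
\[
\overline\MM\psi=\limsup_{b\downarrow0}\,2b\int_0^\infty e^{-2bt}\psi(t)\dd t .
\]
It equals $\MM\psi$, as a true limit, whenever $\MM\psi$ exists. Also $\overline\MM e^2\leqslant\RMS(e)^2$. Choose
\[
y=\frac{\ell}{2\sqrt{2\Omega}},\qquad\text{so that}\qquad\Omega y=\frac{\ell^2}{8y}=\frac\ell2\sqrt{\Omega/2}.
\]
For $y'\in\{y,2y\}$ and large $\rho$, apply Plancherel's theorem to \eqref{eq:inv}. Using \eqref{eq:W} and the symmetry $|\hat\mu(\bar s)|=|\hat\mu(s)|$, we get
\[
\int_\rr e^{-2bt}|\Psi_+(t+iy')|^2\dd t\leqslant\frac{e^{b^2/2}}{2\pi}\int_0^\infty\big(e^{-2\omega y}+e^{4\omega-\omega^2/2}\big)|\hat\mu(b+i\omega)|^2\dd\omega .
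\]
The function $\NN$ has no zeros in some closed strip about the imaginary axis. In that strip, $s/\PP$ and $s\DD\hat e_0/\NN$ are continuous and $O(e^{C\sqrt{|\omega|}})$. Multiply the last inequality by $2b$ and let $b\downarrow0$. The term with $\hat e_0$ in \eqref{eq:vhat} disappears in the limit, and so does $\Psi_-$. Moreover,
\[
\frac1{2\pi}\int_0^\infty|\hat e(b+i\omega)|^2\dd\omega=\frac12\int_0^\infty e^{-2bt}e(t)^2\dd t .
\]
Therefore
\begin{equation}\label{eq:Lambda}
\overline\MM|\Psi(\cdot\pm iy')|^2\leqslant\Lambda^2:=\frac{E^2\epsilon_\rho^2}2\,\sup_{\omega\geqslant0}\big(e^{-2\omega y}+e^{4\omega-\omega^2/2}\big)\Big|\frac{\omega}{\PP(i\omega)}\Big|^2 .
\end{equation}
Now
\[
\ell\sqrt{\omega/2}-\omega y=\Omega y-\Omega y\big(\sqrt{\omega/\Omega}-1\big)^2,
\]
and $\Omega y\to\infty$. By \eqref{eq:asym}, the supremum in \eqref{eq:Lambda} is asymptotic to the value at $\omega=\Omega$. Thus
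\begin{equation}\label{eq:Lambda2}
\ln\Lambda=\ln(E/\sqrt2)-\Omega y+o(1).
\end{equation}
Note that $\Lambda$ does not depend on the particular input.

\emph{Step 3: the lower bound for $\mathcal E$.} Let $\mathcal Z$ be the set of $t\geqslant0$ at which $|f(t-iy)|<y^{2n}$ or $|\Psi(t-iy)|>y^{2n+1}$. Lemma \ref{lem:sub} and Chebyshev's inequality give
\[
\overline\MM\mathbf 1_{\mathcal Z}\leqslant Cy^2+\Lambda^2y^{-4n-2}=O(y^2).
\]
Fix $\eta>0$. In \eqref{eq:jensen}, use the elementary bounds
\[
\ln|\Psi|\leqslant\ln\Lambda-\frac12+\frac{|\Psi|^2}{2\Lambda^2},\qquad\ln|f-\Psi|\leqslant\ln(|f|+\eta)+\frac{|\Psi|}\eta .
\]
For $t\geqslant0$ outside $\mathcal Z$, we obtain
\begin{equation}\label{eq:avg}
\begin{aligned}
\ln|f(t-iy)|-2y\leqslant{}&\frac13\ln\Lambda-\frac16+\frac{(K_1*|\Psi(\cdot+iy)|^2)(t)}{2\Lambda^2}+\frac{(K_2*|\Psi(\cdot-2iy)|)(t)}\eta\\
&+\big(K_2*\ln(|f(\cdot-2iy)|+\eta)\big)(t)+\sum_kK_3(t-t_k).
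\end{aligned}
\end{equation}
For every $t$, the left side is at most $C$ and the right side is at least $-C/y$, where $C$ is independent of $\rho$ and of the input. So \eqref{eq:avg} holds for all $t\geqslant0$ after $(C/y)\mathbf 1_{\mathcal Z}(t)$ is added on the right.

We now take Abel means. If $\psi\geqslant0$ is bounded on the negative half-line, \eqref{eq:K} and Fubini's theorem give $\overline\MM(K_j*\psi)\leqslant(\int K_j)\,\overline\MM\psi$. By Lemma \ref{lem:small}, this applies to the terms with $\Psi$. In the same way, \eqref{eq:good} gives
\[
\overline\MM\sum_kK_3(\cdot-t_k)\leqslant\frac{2\pi y}3\rho=\frac{\Omega y}3 .
\]
Using \eqref{eq:Lambda}, we find
\[
\MM\ln|f(\cdot-iy)|\leqslant\frac13\ln\Lambda+\frac{\Omega y}3+\frac23\MM\ln(|f(\cdot-2iy)|+\eta)+\frac\Lambda\eta+O(y).
\]
By \eqref{eq:Lambda2}, the terms with $\Omega y$ cancel. Let $\rho\to\infty$ and then $\eta\downarrow0$. By \eqref{eq:GM},
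\[
\ln\GM(f)\leqslant\tfrac13\ln(E/\sqrt2)+\tfrac23\ln\GM(f),
\]
that is, $E\geqslant\sqrt2\,\GM(f)$.

\emph{Step 4: the lower bound for $\mathcal E_{\rm per}$.} Suppose that the inputs in \eqref{eq:good} have $t_k=k/\rho$. For large $\Re s$ we have $\hat\mu(s)+\hat f(s)=\sum_kj_ke^{-sk/\rho}$. By analytic continuation, $\hat\mu+\hat f$ has period $i\Omega$ throughout $\Re s>0$.

For large $\rho$, the frequencies $\omega_j$ and $\omega_j\pm\Omega$ are distinct and nonzero. Choose a sequence $b\downarrow0$ along which the limits $e_\omega=\lim b\,\hat e(b+i\omega)$ exist at all of them. The corresponding functions $e^{i\omega t}$ become orthonormal for the measure $be^{-bt}\dd t$ as $b\downarrow0$. Bessel's inequality therefore gives
\[
\sum_\omega|e_\omega|^2\leqslant\RMS(e)^2\leqslant E^2\epsilon_\rho^2 .
\]
By \eqref{eq:vhat}, $\lim b\,\hat\mu(b+i\omega)=i\omega e_\omega/\PP(i\omega)$. Also $b\hat f(b+i\omega)$ tends to $f_j$ at $\omega=\omega_j$ and to $0$ at $\omega=\omega_j\pm\Omega$. Periodicity now gives
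\[
\frac{i(\omega_j\pm\Omega)\,e_{\omega_j\pm\Omega}}{\PP(i(\omega_j\pm\Omega))}=f_j+\frac{i\omega_je_{\omega_j}}{\PP(i\omega_j)}=f_j+O(\epsilon_\rho).
\]
By \eqref{eq:asym}, $|e_{\omega_j\pm\Omega}|=(|f_j|+o(1))\epsilon_\rho$. Letting $\rho\to\infty$ in Bessel's inequality, we obtain $E^2\geqslant2\sum_j|f_j|^2=2\RMS(f)^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} K.~J. \AA str\"om and B.~M. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In \emph{Proc. 41st IEEE Conference on Decision and Control}, 2002.
\bibitem{AH} K.~J. \AA str\"om and T. H\"agglund. \emph{PID Controllers: Theory, Design, and Tuning}. ISA, 2nd edition, 1995.
\bibitem{BBELL} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.
\bibitem{BSW} L. Baratchart, H. Stahl and F. Wielonsky. Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. \emph{J. Approx. Theory}, 108:53--96, 2001.
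\bibitem{BZ} J.~A. B\'arcena-Petisco and E. Zuazua. Tracking controllability for the heat equation. arXiv:2310.00314.
\bibitem{CCW} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.
\bibitem{CZ} R.~F. Curtain and H. Zwart. \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.
\bibitem{EKK} N. Espitia, I. Karafyllis and M. Krstic. Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: a small-gain approach. arXiv:1909.10472.
\bibitem{FW} B.~A. Francis and W.~M. Wonham. The internal model principle of control theory. \emph{Automatica}, 12:457--465, 1976.
\bibitem{FE} G.~F. Franklin and A. Emami-Naeini. Design of ripple-free multivariable robust servomechanisms. \emph{IEEE Trans. Automat. Control}, 31:661--664, 1986.
\bibitem{JN} C.~A. Jacobson and C.~N. Nett. Linear state-space systems in infinite-dimensional space: the role and characterization of joint stabilizability/detectability. \emph{SIAM J. Control Optim.}, 26:993--1013, 1988.
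\bibitem{KK} I. Karafyllis and M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. arXiv:1701.01955.
\bibitem{KF} R. Katz and E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. \emph{Automatica}, 122:109285, 2020.
\bibitem{KLR} Z. Ke, H. Logemann and R. Rebarber. Approximate tracking and disturbance rejection for stable infinite-dimensional systems using sampled-data low-gain control. \emph{SIAM J. Control Optim.}, 48:641--671, 2009.
\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. \emph{Int. J. Robust Nonlinear Control}, 10:629--643, 2000.
\bibitem{LS} B.~M. Levitan and I.~S. Sargsjan. \emph{Sturm--Liouville and Dirac Operators}. Kluwer, 1991.
\bibitem{LFW} B. Li, E. Fridman and G. Weiss. Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control. arXiv:2607.23032, 2026.
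\bibitem{LH} W. Liu and J. Huang. Event-triggered global robust output regulation for a class of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 62:5923--5930, 2017.
\bibitem{NP} V. Natarajan and L. Paunonen. Reduced-order control of parabolic systems with unbounded input and output operators. arXiv:2612.43405.
\bibitem{New} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56:385--458, 2014.
\bibitem{WS} M. Wakaiki and H. Sano. Sampled-data output regulation of unstable well-posed infinite-dimensional systems with constant reference and disturbance signals. arXiv:1901.07254.
\bibitem{WMK} L. Wang, L. Marconi and C.~M. Kellett. Robust implementable regulator design of general linear systems. arXiv:2102.13413.
\bibitem{WF} P. Wang and E. Fridman. Constructive continuous and sampled-data control of nonstandard singularly perturbed parabolic systems. arXiv:2611.30841, 2026.
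\bibitem{Yam} Y. Yamamoto. A function space approach to sampled data control systems and tracking problems. \emph{IEEE Trans. Automat. Control}, 39:703--713, 1994.
\end{thebibliography}

\end{document}
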